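# Robust Pareto solutions for convex quadratic multiobjective problems with shared uncertainty: linear matrix inequality conditions and their rank thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study convex quadratic multiobjective problems whose data depend affinely on parameters in compact spectrahedra. Chuong et al. (2022) characterized robust weak Pareto solutions by linear matrix inequalities (LMIs) when each objective has its own parameter and a characteristic cone is closed. We allow objectives to share parameters and use set-based minmax robustness, which reduces to their notion when nothing is shared. For each group of objectives sharing a parameter, consider the rank of the matrix of parameter coefficients at the candidate point. We obtain an exact LMI characterization of robust weak Pareto optimality, with no constraint qualification, if every group has rank at most one, or rank two and an ellipsoidal uncertainty set, or a polytopic uncertainty set. In the first two cases, one semidefinite program tests a feasible point, and any of its optimal solutions gives a robust weak Pareto solution that is no worse. Both rank bounds are sharp: an LMI characterization that is affine in the cost data can fail at rank two for a general spectrahedron, and it fails at every rank above two for every positively curved one.

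**Keywords** Multiobjective program · Set-based robustness · Optimality condition · Semidefinite programming · Spectrahedral shadow

**Mathematics Subject Classification** 90C29 · 90C46 · 90C22 · 14P10

## 1 Introduction

The criteria of a decision problem are often exposed to the same source of uncertainty. A single unknown demand, for instance, affects both cost and delay. The point-based approach to robust multiobjective optimization (Kuroiwa and Lee, 2012) replaces each objective by its own worst value, although these values may never occur together. The set-based approach (Ehrgott et al., 2014) compares the sets of outcomes that can actually occur. The two approaches agree when the objectives have independent parameters.

For independent parameters in compact spectrahedra and convex quadratic data, Chuong et al. (2022, Theorem 3.1) gave LMI conditions that are sufficient for robust weak Pareto optimality, and necessary if a characteristic cone is closed. Later work treats two-stage quadratic problems (Chuong et al., 2024) and conic linear problems (Chuong et al., 2025). Jiang et al. (2026) characterize properly efficient solutions of two-stage convex polynomial problems under a Slater condition. Their objectives contain a common parameter, but each objective is still maximized separately. For the set-based notion, Bokrantz and Fredriksson (2017) give characterizations by scalarizing functions, and Eichfelder and Quintana (2022) give semi-infinite reformulations. We know of no exact LMI characterization for this notion with a shared parameter in a nonpolyhedral set.

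This paper extends the theorem of Chuong et al. (2022) to shared parameters and identifies the limits of the extension. The objectives are divided into groups, each with one parameter. The *coupling rank* of a group at $\bar x$ is the rank of the matrix of coefficients of that parameter. For robust weak Pareto optimality the results are as follows, whatever the number of objectives.

| Uncertainty set of a group | Exact LMI characterization |
|---|---|
| Arbitrary compact spectrahedron | Always at rank $\le 1$; generically, but not always, at rank 2 |
| Ellipsoid, or any positively curved compact spectrahedron | If and only if the rank is $\le 2$ |
| Polytope | At every rank |
| Compact spectrahedron in $\mathbb R^m$, $m\le3$ | For all coefficient matrices if and only if its extreme points form a set of dimension $\le 1$ |

The negative statements exclude every finite LMI system that is affine in the cost data, with any number of auxiliary variables (Proposition 5.1).

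A group with one objective has rank at most one, so the theorem of Chuong et al. (2022) is contained in the first row. We also allow uncertain quadratic terms and give a version without the closedness assumption. These two additions use known tools. The main contribution is the treatment of shared parameters and the thresholds above.

Section 2 introduces the model. Section 3 proves the optimality conditions, and Section 4 gives the semidefinite program. Section 5 proves sharpness, and Section 6 concludes. The Appendix contains an example.

## 2 Preliminaries and robust multiobjective programs

We write $e$ for the all-ones vector, $e_r$ for the unit vectors, and $\Delta:=\{\alpha\in\mathbb R^p_+ \mid e^T\alpha=1\}$. For a polynomial $\varphi$ of degree at most two on $\mathbb R^n$, let $[\varphi]$ be the symmetric matrix with $\varphi(x)=(x,1)^T[\varphi](x,1)$. Then $\varphi\ge0$ on $\mathbb R^n$ if and only if $[\varphi]\succeq0$.

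A *spectrahedral shadow* is a set described by finitely many LMIs with auxiliary variables. We use two known facts.

* **(S1)** Spectrahedral shadows are preserved by affine images and preimages, finite sums and intersections, closures and dual cones. The cone generated by a compact spectrahedral shadow is also one (Gouveia and Netzer, 2011; Netzer and Plaumann, 2023).
* **(S2)** The convex hull of a compact semialgebraic set of dimension at most one is a spectrahedral shadow (Scheiderer, 2018a).

For basic properties of semialgebraic sets and functions, see Bochnak et al. (1998).

Let $\Omega=\{u\in\mathbb R^m\mid B_0+\sum_i u_iB_i\succeq0\}$ be nonempty and compact. Put $h_\Omega(c):=\max_{u\in\Omega}c^Tu$, and let $\Omega(c)$ be the set of maximizers. Compactness gives
$$\widehat\Omega:=\{(\tau,z)\mid \tau\ge0,\ \tau B_0+\textstyle\sum_i z_iB_i\succeq0\}=\{(\tau,\tau u)\mid\tau\ge0,\ u\in\Omega\}.$$
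By (S1), the cone $\Omega^\circ:=\{(c_0,c)\mid c_0+h_\Omega(c)\le0\}$ is a spectrahedral shadow. If the defining LMI is strictly feasible, then $(c_0,c)\in\Omega^\circ$ exactly when some $Z\succeq0$ satisfies $c_0+\mathrm{Tr}(ZB_0)\le0$ and $c_i+\mathrm{Tr}(ZB_i)=0$ for all $i\geq1$.

Let $I_1,\dots,I_q$ be a partition of $\{1,\dots,p\}$. Let $\Omega_j\subset\mathbb R^m$ and $\Theta_l\subset\mathbb R^{m'}$ be nonempty compact spectrahedra. We consider
$$\min_{x\in\mathbb R^n}\{f(x,u)\mid g_l(x,v^l)\le0,\ l=1,\dots,k\},\tag{UP}$$
where $u=(u^1,\dots,u^q)\in\prod_j\Omega_j$, $v^l\in\Theta_l$, and
$$f_r(x,u)=f_r^0(x)+a_r(x)^Tu^j\quad(r\in I_j),\qquad g_l(x,v^l)=g_l^0(x)+b_l(x)^Tv^l.$$
The functions $f^0_r$, $g^0_l$ and the components of $a_r$, $b_l$ are polynomials of degree at most two. We assume that $f_r(\cdot,u)$ and $g_l(\cdot,v^l)$ are convex for all admissible parameters. Set
$$C:=\{x\mid g_l(x,v^l)\le0\ \ \forall v^l\in\Theta_l,\ \forall l\},\qquad \mathcal F(x):=\{f(x,u)\mid u\in\textstyle\prod_j\Omega_j\}.$$

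**Definition 2.1** (Ehrgott et al., 2014). Let $\bar x\in C$.

(i) The point $\bar x$ is a *robust Pareto solution* if no $x\in C$ satisfies $\mathcal F(x)\subset\mathcal F(\bar x)-(\mathbb R^p_+\setminus\{0\})$.

(ii) It is a *robust weak Pareto solution* if no $x\in C$ satisfies $\mathcal F(x)\subset\mathcal F(\bar x)-\operatorname{int}\mathbb R^p_+$.

If every group is a singleton, then $\mathcal F(x)$ is a box and this is Definition 2.1 of Chuong et al. (2022).

Let $A_j(x)$ be the matrix with rows $a_r(x)^T$, $r\in I_j$. Its rank is the coupling rank of group $j$ at $x$. The compact convex set $\mathcal F(x)$ has support function
$$\sigma(x,\alpha)=\sum_r\alpha_rf_r^0(x)+\sum_jh_{\Omega_j}\big(A_j(x)^T\alpha_{I_j}\big).$$
By separation,
$$\mathcal F(x)\subset\mathcal F(\bar x)-\operatorname{int}\mathbb R^p_+\iff\sigma(x,\alpha)<\sigma(\bar x,\alpha)\quad\forall\alpha\in\Delta,\tag{2.1}$$
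$$\mathcal F(x)\subset\mathcal F(\bar x)+\tau e-\mathbb R^p_+\iff\sigma(x,\alpha)\le\sigma(\bar x,\alpha)+\tau\quad\forall\alpha\in\Delta.\tag{2.2}$$

**Definition 2.2.** Let $A\in\mathbb R^{d\times m}$. A pair $(\alpha,u)$ is *active* if $\alpha\in\mathbb R^d_+$ and $u\in\Omega(A^T\alpha)$. The *multiplier cone* $M(\Omega,A)$ consists of all finite sums of elements $(\alpha,\alpha u^T)$ with $(\alpha,u)$ active.

The active pairs with $e^T\alpha=1$ form a compact semialgebraic set.

## 3 Robust optimality conditions

Fix $\bar x\in C$. For $\alpha\in\mathbb R^p$, a matrix $Y\in\mathbb R^{p\times m}$ with rows $y_r^T$, and $(\lambda_l,z_l)\in\mathbb R\times\mathbb R^{m'}$, put
$$\Phi:=\sum_r(\alpha_rf_r^0+y_r^Ta_r),\qquad G:=\sum_l(\lambda_lg_l^0+z_l^Tb_l).$$
These polynomials depend linearly on the multipliers. Our conditions are
$$[\Phi-\Phi(\bar x)+G]\succeq0,\qquad(\lambda_l,z_l)\in\widehat\Theta_l\quad(l=1,\dots,k),\tag{3.1}$$
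$$e^T\alpha=1,\qquad(\alpha_{I_j},Y_{I_j})\in M_j:=M(\Omega_j,A_j(\bar x))\quad(j=1,\dots,q).\tag{3.2}$$
The *characteristic cone* $K$ is the convex cone generated by $(0_n,1)$ and the epigraphs of the conjugates $g_l^*(\cdot,v^l)$, $v^l\in\Theta_l$.

**Theorem 3.1.** *Let $\bar x\in C$.*

(i) **(Necessity)** *If $K$ is closed and $\bar x$ is a robust weak Pareto solution, then (3.1)–(3.2) has a solution.*

(ii) **(Sufficiency for weak Pareto solutions)** *If (3.1)–(3.2) has a solution, then $\bar x$ is a robust weak Pareto solution.*

(iii) **(Sufficiency for Pareto solutions)** *Suppose that a solution of (3.1)–(3.2) satisfies, for every $j$,*
$$(\alpha_{I_j},Y_{I_j})-(w^j,w^j(u^j)^T)\in M_j$$
*for some active pair $(w^j,u^j)$ in which all entries of $w^j$ are positive. Then $\bar x$ is a robust Pareto solution.*

(iv) **(No constraint qualification)** *The point $\bar x$ is a robust weak Pareto solution if and only if (3.2) has a solution with*
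$$-\big(\nabla\Phi(\bar x),\nabla\Phi(\bar x)^T\bar x\big)\in\operatorname{cl}K.\tag{3.3}$$
*The cone $\operatorname{cl}K$ is a spectrahedral shadow.*

*Proof.* We first show that $\bar x$ is a robust weak Pareto solution if and only if it minimizes $\Phi$ over $C$ for some solution of (3.2).

Let $\bar x$ be a robust weak Pareto solution. Let $\mathcal P$ be the convex hull of the functions
$$\varphi_{\alpha,u}:=\alpha^Tf(\cdot,u)-\sigma(\bar x,\alpha),\qquad\alpha\in\Delta,\ u\in\textstyle\prod_j\Omega_j.$$
This is a compact convex set of convex quadratics. By (2.1), $\max_{\varphi\in\mathcal P}\varphi(x)\ge0$ for every $x\in C$. The minimax theorem (Sion, 1958) gives one $\varphi\in\mathcal P$ that is nonnegative on $C$.

Write $\varphi=\sum_i\mu_i\varphi_{\alpha^i,u^i}$ as a convex combination with all $\mu_i>0$. Every term is nonpositive at $\bar x$, so every term vanishes there. Hence the part of $(\alpha^i,u^i)$ belonging to group $j$ is active for $A_j(\bar x)$. Adding the corresponding elements of $M_j$ with weights $\mu_i$ gives a solution of (3.2) with $\Phi-\Phi(\bar x)=\varphi$.

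Conversely, let (3.2) hold. Decomposing into active pairs shows that $\Phi$ is convex. It also gives a nonempty finite family of nonzero vectors $\alpha^i\in\mathbb R^p_+$, each supported in one group, such that
$$\Phi(x)-\Phi(\bar x)\le\sum_i\big(\sigma(x,\alpha^i)-\sigma(\bar x,\alpha^i)\big)\quad\text{for all }x.\tag{3.4}$$
If $\bar x$ minimizes $\Phi$ over $C$, then (2.1) and (3.4) show that it is a robust weak Pareto solution.

Next, we claim that
$$K=\{(c,\tau)\mid\exists(\lambda_l,z_l)\in\widehat\Theta_l:\ G(x)-c^Tx+\tau\ge0\ \ \forall x\in\mathbb R^n\}.\tag{3.5}$$
The right side is a convex cone containing the generators of $K$. For the reverse inclusion, write $G=\sum_l\lambda_lg_l(\cdot,v^l)$ with $v^l\in\Theta_l$. The conjugate sum rule for finite convex functions gives $\operatorname{epi}G^*\subset K$. This proves (3.5). Thus $K$ is a spectrahedral shadow, and so is $\operatorname{cl}K$ by (S1).

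Since $C\ne\emptyset$, we have $\operatorname{cl}K=\{(c,\tau)\mid c^Tx\le\tau\ \forall x\in C\}$ (Jeyakumar, 2003). Therefore (3.3) says that $\bar x$ minimizes the convex function $\Phi$ over $C$. This proves (iv).

(i) By (iv) and (3.5), there is $G$ with $G(x)+\nabla\Phi(\bar x)^T(x-\bar x)\ge0$ for all $x$. Convexity of $\Phi$ gives (3.1).

(ii) Since $G\le0$ on $C$, condition (3.1) shows that $\bar x$ minimizes $\Phi$ over $C$.

(iii) We may take $w^1,\dots,w^q$, padded with zeros, among the vectors in (3.4). Their sum $w$ has positive entries, and $\sum_j\sigma(\cdot,w^j)=\sigma(\cdot,w)$. Suppose that $x\in C$ and $\mathcal F(x)\subset\mathcal F(\bar x)-(\mathbb R^p_+\setminus\{0\})$. Then $\sigma(x,w)<\sigma(\bar x,w)$, because the first maximum is attained. The remaining terms of (3.4) are nonpositive. So $\Phi(x)<\Phi(\bar x)$, contradicting (3.1). ∎

**Remark 3.2.** For a singleton group $I_j=\{r\}$,
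$$M_j=\{(\alpha_r,y_r)\in\widehat\Omega_j\mid a_r(\bar x)^Ty_r=\alpha_rh_{\Omega_j}(a_r(\bar x))\}.$$
If all groups are singletons, then $\Phi(\bar x)=\sum_r\alpha_r\max_uf_r(\bar x,u)$, and the extra condition in (iii) means that $\alpha$ has positive entries. Parts (i)–(iii) then give Theorem 3.1 of Chuong et al. (2022). The equation in $M_j$ is implicit there, as one sees by evaluating their quadratic inequality at $\bar x$. The minimax and conjugate arguments above follow their proof. Part (iv) is in the spirit of the exact duality of Ramana (1997).

It remains to express (3.2) by LMIs. Let $A\in\mathbb R^{d\times m}$ have rows $a_1^T,\dots,a_d^T$. Let $\mathcal K$ consist of $e_1,\dots,e_d$ and one generator of each extreme ray of $\{\kappa\ge0\mid A^T\kappa=0\}$. For $\kappa\geq0$, put
$$M_\kappa:=\{(\tau\kappa,\kappa z^T)\mid(\tau,z)\in\widehat\Omega,\ \kappa^TAz=\tau h_\Omega(A^T\kappa)\}.$$
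For linearly independent rows $a_r,a_{r'}$ with $r<r'$, define
$$\gamma:=\frac12\Big\|\frac{a_r}{\|a_r\|}+\frac{a_{r'}}{\|a_{r'}\|}\Big\|,\qquad\nu(t):=1+2\gamma t+t^2,\qquad\omega(t):=\frac{1+t/\gamma}{\|a_r\|}e_r+\frac{t/\gamma+t^2}{\|a_{r'}\|}e_{r'}.$$
Expand $\big(\nu(t)\omega(t),\ \omega(t)\omega(t)^TA\big)=\sum_{i=0}^4t^i\Gamma_i$, and set
$$M_{rr'}:=\left\{\sum_{i=0}^4\zeta_i\Gamma_i\ \middle|\ \begin{pmatrix}\zeta_0&\zeta_1&\zeta_2\\ \zeta_1&\zeta_2&\zeta_3\\ \zeta_2&\zeta_3&\zeta_4\end{pmatrix}\succeq0,\ \begin{pmatrix}\zeta_1&\zeta_2\\ \zeta_2&\zeta_3\end{pmatrix}\succeq0\right\}.$$

**Theorem 3.3** (LMI description of the multipliers). *Let $\Omega$ be a nonempty compact spectrahedron. The cone $M=M(\Omega,A)$ is a spectrahedral shadow in each of the following cases.*

(a) *$\operatorname{rank}A\le1$. Then $M=\sum_{\kappa\in\mathcal K}M_\kappa$.*

(b) *$\Omega$ is the unit ball and $\operatorname{rank}A=2$. Then $M=\sum_{\kappa\in\mathcal K}M_\kappa+\sum M_{rr'}$, where the last sum runs over all independent pairs of rows.*

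(c) *$\operatorname{rank}A=2$, and $\Omega(c)$ is a singleton for all but finitely many unit vectors $c$ in the row space of $A$.*

(d) *$\Omega$ is a polytope with vertex set $V$. Then*
$$M=\sum_{v\in V}\{(\alpha,\alpha v^T)\mid\alpha\ge0,\ \alpha^TA(v-v')\ge0\ \ \forall v'\in V\}.$$

*Consequently, if each pair $(\Omega_j,A_j(\bar x))$ satisfies one of (a)–(d), then (3.2)–(3.3) is an exact finite LMI characterization of robust weak Pareto optimality of $\bar x$. So is (3.1)–(3.2) when $K$ is closed.*

*Proof.* Let $(\alpha,u)$ be active. The polyhedron $\{\alpha'\ge0\mid A^T\alpha'=A^T\alpha\}$ is the sum of the convex hull of its vertices and the cone $\{\kappa\ge0\mid A^T\kappa=0\}$. Each vertex is supported on linearly independent rows. Each vertex and each vector of that cone forms an active pair with the same $u$. Therefore
$$\alpha=\sum_i\alpha^i\quad\text{with every }(\alpha^i,u)\text{ active},\tag{3.6}$$
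where each $\alpha^i$ is a multiple of an element of $\mathcal K$ or is supported on at least two linearly independent rows. The second alternative cannot occur if $\operatorname{rank}A\le1$. This proves (a). At rank two, it remains to treat weights supported on an independent pair $r,r'$.

(b) The normalized rows have inner product $2\gamma^2-1$. Expanding the square gives $\|A^T\omega(t)\|^2=\nu(t)^2$. Hence, for $t\ge0$, the only point active with $\omega(t)$ is $A^T\omega(t)/\nu(t)$.

The ratio $\omega_{r'}(t)/\omega_r(t)$ takes every value in $[0,\infty)$, and $\Gamma_4$ corresponds to the remaining weight $e_{r'}$. So the active pairs supported on $\{r,r'\}$ generate the image, under $\zeta\mapsto\sum_i\zeta_i\Gamma_i$, of the cone generated by
$$(1,t,t^2,t^3,t^4)\ \ (t\ge0)\quad\text{and}\quad(0,0,0,0,1).$$
This cone is closed, since its generators form a compact set after the normalization $\zeta_0+\zeta_4=1$. Its dual consists of the quartics that are nonnegative on $[0,\infty)$. By the Markov–Lukács theorem, these are the polynomials $S_0+tS_1$, where $S_0,S_1$ are sums of squares of degrees at most four and two. Taking duals again gives the two LMIs in $M_{rr'}$.

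(c) On the segment from $e_r$ to $e_{r'}$, only finitely many weights $\kappa$ have more than one active point. Each contributes the cone $M_\kappa$. The other active pairs over this segment form a semialgebraic set of dimension at most one. Its closure is compact and consists of active pairs. Apply (S2) to its image under $(\alpha,u)\mapsto(\alpha,\alpha u^T)$, and then apply (S1).

(d) Every point of $\Omega(A^T\alpha)$ is a convex combination of vertices lying in that face.

The last assertion follows from Theorem 3.1. ∎

**Remark 3.4.** An affine substitution for $u$ reduces an ellipsoid to the ball. The description in (b) has $O(d^3)$ blocks, because each element of $\mathcal K$ has at most three nonzero entries. The cone $M_{rr'}$ is a quadratic moment cone of a circular arc; for another description of such cones, see Sturm and Zhang (2003).

The directions $c$ for which $\Omega(c)$ is not a singleton form a semialgebraic cone of measure zero. They therefore lie in the zero set of a nonzero homogeneous polynomial. The condition in (c) holds whenever the row space is not contained in that zero set. In particular, it holds for a generic plane, and always when $m=2$. It also holds for every strictly convex $\Omega$.

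## 4 Computing robust weak Pareto solutions by semidefinite programming

Worst-case weighted sums can miss solutions when parameters are shared (see the Appendix). We use instead a scalarization of the type introduced by Pascoletti and Serafini (1984). For $x^0\in C$, consider
$$\inf\{\tau\mid x\in C,\ \mathcal F(x)\subset\mathcal F(x^0)+\tau e-\mathbb R^p_+\}.\tag{RP}$$

Assume that every pair $(\Omega_j,A_j(x^0))$ satisfies (a) or (b) of Theorem 3.3. No rank condition is imposed at other points. Form $\mathcal K_j$ and the curves $\omega(t)$ from $A_j(x^0)$.

Introduce the variable $X=\begin{pmatrix}W&x\\x^T&1\end{pmatrix}$, and write $\varphi\langle X\rangle:=\mathrm{Tr}([\varphi]X)$, componentwise for vectors. For $\alpha\ge0$ supported in one group, put
$$\rho(\alpha):=\Big(\sum_r\alpha_r\big(f_r^0\langle X\rangle-\tau\big)-\sigma(x^0,\alpha),\ \sum_r\alpha_ra_r\langle X\rangle\Big).$$
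For an independent pair in a group of type (b), we have $\sigma(x^0,\omega(t))=\sum_r\omega_r(t)f_r^0(x^0)+\nu(t)$. Thus $(\rho_0(t),\rho_1(t)):=\rho(\omega(t))$ is quadratic in $t$. Define matrices $R_0,R_1,R_2$, affine in $(X,\tau)$, by
$$\begin{pmatrix}-\rho_0(t)I&\rho_1(t)\\ \rho_1(t)^T&-\rho_0(t)\end{pmatrix}=R_0+tR_1+t^2R_2=:R(t).$$

The semidefinite program (RP\*) minimizes $\tau$ subject to
$$X\succeq0,\qquad(g_l^0\langle X\rangle,b_l\langle X\rangle)\in\Theta_l^\circ\ \ \forall l,\qquad\rho(\kappa)\in\Omega_j^\circ\ \ \forall\kappa\in\mathcal K_j,\ \forall j,$$
and, for each independent pair, with its own square matrix variable $N$,
$$\begin{pmatrix}R_0&N\\N^T&R_2\end{pmatrix}\succeq0,\qquad R_1-N-N^T\succeq0.\tag{4.1}$$

**Theorem 4.1.** *Let $x^0\in C$, and let every $(\Omega_j,A_j(x^0))$ satisfy (a) or (b) of Theorem 3.3.*

(i) *The feasible set of (RP) is the projection of that of (RP\*) onto $(x,\tau)$.*

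(ii) *The $x$-part of any optimal solution of (RP\*) is a robust weak Pareto solution with $\mathcal F(x)\subset\mathcal F(x^0)-\mathbb R^p_+$.*

(iii) *The point $x^0$ is a robust weak Pareto solution if and only if (RP\*) has optimal value zero.*

*Proof.* We first check that (4.1) is solvable in $N$ exactly when $R(t)\succeq0$ for all $t\ge0$. If (4.1) holds, then
$$R(t)=\big(R_0+t(N+N^T)+t^2R_2\big)+t(R_1-N-N^T)\succeq0.$$
Conversely, a univariate symmetric matrix polynomial that is positive semidefinite on $\mathbb R$ has the form $H^TH$ for a real matrix polynomial $H$ (Choi et al., 1980). So $R(s^2)=H(s)^TH(s)$ with $H=H_0+sH_1+s^2H_2$, and $N=H_0^TH_2$ satisfies (4.1). Hence (4.1) expresses that $\rho(\omega(t))\in\Omega_j^\circ$ for all $t\ge0$.

(i) If $(x,\tau)$ is feasible for (RP), take $W=xx^T$ and use (2.2).

Conversely, take a feasible point of (RP\*). Since $W\succeq xx^T$, we have $\varphi(x)\le\varphi\langle X\rangle$ for every convex quadratic $\varphi$. Applying this to each scenario gives $x\in C$ and
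$$\sigma(x,\alpha)\le\sigma(x^0,\alpha)+\tau e^T\alpha\tag{4.2}$$
for all $\alpha\in\mathcal K_j$, all $\alpha=\omega(t)$ with $t\geq0$, and their nonnegative multiples.

Decompose any $\alpha\ge0$ supported in one group as in (3.6). All the summands have a common worst-case scenario at $x^0$. Therefore
$$\sigma(x^0,\alpha)=\sum_i\sigma(x^0,\alpha^i),\qquad\text{while}\qquad\sigma(x,\alpha)\le\sum_i\sigma(x,\alpha^i).$$
So (4.2) holds for this $\alpha$. Adding over the groups and using (2.2) proves (i).

(ii), (iii) By (2.2), problem (RP) minimizes $\max_{\alpha\in\Delta}(\sigma(x,\alpha)-\sigma(x^0,\alpha))$ over $C$. This function vanishes at $x^0$. By (2.1) and compactness of $\Delta$, it strictly decreases under the dominance relation in Definition 2.1(ii). It is negative exactly at the points that dominate $x^0$ in that sense. Both assertions follow. ∎

## 5 Sharpness of the rank conditions

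We first show that the multiplier cone cannot be avoided by choosing a different form of optimality condition. Given $\Omega$, $A\in\mathbb R^{d\times m}$ and a cost vector $\xi\in\mathbb R^d\times\mathbb R^{d\times m}$, consider the unconstrained problem with one group and objectives
$$f_r(x,u)=x'_r+(a_r+X_r)^Tu-\langle\xi,x\rangle,\qquad r=1,\dots,d.$$
Here $x=(x',X)\in\mathbb R^d\times\mathbb R^{d\times m}$, and $X_r^T$ is row $r$ of $X$. The coefficient matrix at $\bar x=0$ is $A$.

**Proposition 5.1.** *The set of $\xi$ for which $0$ is a robust weak Pareto solution is a spectrahedral shadow if and only if $M(\Omega,A)$ is one.*

*Proof.* Under (3.2), $\Phi(x)-\Phi(0)=\langle(\alpha,Y)-\xi,x\rangle$. By Theorem 3.1, the set in question is $\{(\alpha,Y)\in M(\Omega,A)\mid e^T\alpha=1\}$. It is compact and generates $M(\Omega,A)$, so (S1) applies. ∎

Call $\Omega\subset\mathbb R^m$ *positively curved* if $h_\Omega$ is $C^2$ on $\mathbb R^m\setminus\{0\}$, with Hessian of rank $m-1$. Full-dimensional ellipsoids are examples.

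**Theorem 5.2.** *Let $\Omega\subset\mathbb R^m$ be a nonempty compact spectrahedron.*

(i) *Suppose that $A$ has rows $a_1,a_2,a_3$ such that $\phi(y):=h_\Omega(y_1a_1+y_2a_2+a_3)$ is $C^2$ near $0$ and $\nabla^2\phi(0)\succ0$. Then $M(\Omega,A)$ is not a spectrahedral shadow.*

(ii) *If $\Omega$ is positively curved, then $M(\Omega,A)$ is a spectrahedral shadow if and only if $\operatorname{rank}A\le2$.*

(iii) *If $M(\Omega,A)$ is a spectrahedral shadow for every $A$ with three rows, then the extreme points of $\Omega$ form a set of dimension at most one. Conversely, if that dimension is at most one and $m\le3$, then $M(\Omega,A)$ is a spectrahedral shadow for every $A$.*

(iv) *There are a compact spectrahedron $\Omega\subset\mathbb R^5$ and a matrix $A$ with two rows for which $M(\Omega,A)$ is not a spectrahedral shadow.*

The proof uses the polynomials
$$L:=t+s-1,\qquad T_\eta(t,s):=L^2+2\eta\,t(t-1)L+\eta^2\qquad(\eta>0).$$
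They satisfy $T_\eta\ge\frac{15}{16}\eta^2$ on $\mathbb R^2_+$. Indeed, for $t\ge1$ all three terms are nonnegative. For $t\le1$, completing the square gives $T_\eta\ge\eta^2-\eta^2t^2(1-t)^2$.

In the next lemma, Step 1 is the standard passage from semidefinite lifts to sums of squares (Gouveia et al., 2013; Scheiderer, 2018b). Step 2 is a local version of the reduction to fractional powers due to Bodirsky et al. (2022, Theorem 3.15). We give a direct proof of the form we need.

**Lemma 5.3.** *Let $M$ be a convex cone and let $\psi:(0,1)^2\to M$ be semialgebraic. Suppose that for each $\eta>0$ there are linear functionals $\ell_{\delta,\varepsilon}$, indexed by $\delta,\varepsilon>0$, such that:*

(a) *for each sufficiently small $\varepsilon$, we have $\ell_{\delta,\varepsilon}\ge0$ on $M$ for all sufficiently small $\delta$;*

(b) *$\lim_{\varepsilon\downarrow0}\lim_{\delta\downarrow0}\ell_{\delta,\varepsilon}(\psi(\delta t,\delta\varepsilon s))=T_\eta(t,s)$ for all $t,s>0$.*

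*Then $M$ is not a spectrahedral shadow.*

*Proof.* Suppose that it is.

*Step 1: sums of squares.* Write $M=\{\pi(X)\mid X\in\mathcal L,\ X\succeq0\}$, with $\pi$ linear and $\mathcal L$ an affine space of symmetric matrices. After passing to a face of the semidefinite cone, we may assume that $\mathcal L$ contains a positive definite matrix. Choose $X(y)\in\mathcal L$ semialgebraically, with $X(y)\succeq0$ and $\pi(X(y))=\psi(y)$.

If a linear functional $\ell$ is nonnegative on $M$, semidefinite strong duality gives $Z\succeq0$ and $c\ge0$ with $\ell(\pi(X))=\mathrm{Tr}(ZX)+c$ on $\mathcal L$. Thus
$$\ell(\psi(y))=c+\|Z^{1/2}X(y)^{1/2}\|_F^2.$$
This is a sum of squares from the finite-dimensional space $U$ spanned by $1$ and the entries of $X(y)^{1/2}$. The space $U$ consists of semialgebraic functions and does not depend on $\ell$.

*Step 2: passage to monomials.* Let $b\in U$. For fixed small $\theta>0$, the Puiseux expansion shows that $\varrho\mapsto b(\varrho,\varrho\theta)$ either vanishes near $0^+$ or is asymptotic to $c(\theta)\varrho^{a(\theta)}$ with $c(\theta)\neq0$. The exponent lies in a finite set of rationals determined by a polynomial equation for $b$. These data are semialgebraic in $\theta$. Hence one of two cases occurs.

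* For every small $\theta$, the function vanishes for all small $\varrho$. We then call $b$ *negligible*.
* There are rationals $a,a'$ and a constant $c\ne0$ with
$$\lim_{\theta\downarrow0}\lim_{\varrho\downarrow0}\frac{b(\varrho,\varrho\theta)}{\varrho^a\theta^{a'}}=c.$$

Functions with distinct pairs $(a,a')$ are linearly independent, so only finitely many pairs occur. Choose one function $b_i$ with $c=1$ for each pair $(a_i,a_i')$. Cancelling a leading term gives a negligible function or a lexicographically larger pair. Hence the $b_i$ span $U$ modulo the subspace of negligible functions. Moreover,
$$\lim_{\varepsilon\downarrow0}\lim_{\delta\downarrow0}\frac{b_i(\delta t,\delta\varepsilon s)}{\delta^{a_i}\varepsilon^{a_i'}}=t^{a_i-a_i'}s^{a_i'}=:\mu_i(t,s).\tag{5.1}$$
The monomials $\mu_i$ are distinct and do not depend on $\eta$.

Fix $\eta$. Choose a finite set $S\subset(0,\infty)^2$ such that a linear combination of the $\mu_i$, the $\mu_i\mu_j$ and $T_\eta$ vanishes identically whenever it vanishes on $S$. Choose a sequence $(\delta_\nu,\varepsilon_\nu)$ along which the functionals are nonnegative on $M$ and the limits in (b) and (5.1) hold on $S$. We may also require that all negligible functions vanish at $(\delta_\nu t,\delta_\nu\varepsilon_\nu s)$ for $(t,s)\in S$.

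Let $\beta_\nu(t,s)$ be the vector of quotients in (5.1) along this sequence. By Step 1, there are $Z_\nu\succeq0$ with
$$\ell_{\delta_\nu,\varepsilon_\nu}(\psi(\delta_\nu t,\delta_\nu\varepsilon_\nu s))=\beta_\nu^TZ_\nu\beta_\nu\quad\text{on }S.$$
Since $\sum_S\beta_\nu\beta_\nu^T\to\sum_S\mu\mu^T\succ0$, the matrices $Z_\nu$ are bounded. A limit point $Z\succeq0$ satisfies $T_\eta=\mu^TZ\mu$ on $S$, and hence identically. So $T_\eta=\sum_ig_i^2$, with each $g_i$ in the span of the $\mu_j$.

*Step 3: a contradiction for small $\eta$.* The exponents $(a,b)$ of $T_\eta$ satisfy $a,b\ge0$, $a+b\le3$ and $a+2b\le4$. Extreme terms of a sum of squares cannot cancel. Hence the exponents of every $g_i$ lie in
$$Q:=\{(a,b)\in\mathbb R^2_+\mid a+b\le\tfrac32,\ a+2b\le2\}.$$
Let $E$ be the span of the $\mu_j$ with exponents in $Q$. For $g\in E$, let $\chi(g)$ be the coefficient of $t^{3/2}$. Comparing coefficients of $t^3$ gives
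$$2\eta=\sum_i\chi(g_i)^2.$$

Suppose that $g\in E$ and $g(t,1-t)=0$ on $(0,1)$. Analytic continuation around $0$ and around $1$ multiplies $t^a(1-t)^b$ by $e^{2\pi\mathrm ia}$ and $e^{2\pi\mathrm ib}$, respectively. By linear independence of characters, the terms in each class of exponents modulo $\mathbb Z^2$ sum to zero separately. The class of $(\frac32,0)$ meets $Q$ only in $(\frac12,0)$ and $(\frac32,0)$. As $t^{1/2}$ and $t^{3/2}$ are independent, $\chi(g)=0$.

Since $E$ is finite-dimensional, there is therefore a constant $c_0$, independent of $\eta$, with
$$\chi(g)^2\le c_0\int_0^1g(t,1-t)^2\,dt\qquad(g\in E).$$
But $T_\eta(t,1-t)=\eta^2$. Summing over $i$ gives $2\eta\le c_0\eta^2$, which is false for small $\eta$. ∎

*Proof of Theorem 5.2.* (i) Setting the other weights to zero cuts out a copy of the multiplier cone of the three given rows. By (S1), we may assume that $A$ has only these rows. Let $H:=\nabla^2\phi(0)$, fix $u^0\in\Omega(a_3)$, and define the affine functions
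$$w(u):=H^{-1}\begin{pmatrix}a_1^T(u-u^0)\\a_2^T(u-u^0)\end{pmatrix},\qquad N(u):=\frac{2\,a_3^T(u^0-u)}{H_{11}}.$$
Note that $N\ge0$ on $\Omega$.

If $((y,1),u)$ is active, then $(a_1^Tu,a_2^Tu)$ is a subgradient of $\phi$ at $y$. For small $y$ it equals $\nabla\phi(y)$, and so $a_3^Tu=\phi(y)-y^T\nabla\phi(y)$. Taylor expansion gives, uniformly over the active $u$,
$$w(u)=y+o(\|y\|),\qquad N(u)=y^THy/H_{11}+o(\|y\|^2).\tag{5.2}$$

We claim that there are $c_1,c_2>0$ such that every active pair with $e^T\alpha=1$ satisfies
$$\|w(u)\|\le c_1(\alpha_1+\alpha_2),\qquad N(u)\ge c_2(\alpha_1+\alpha_2)^2.\tag{5.3}$$
Near $\alpha=e_3$, this follows from (5.2). Elsewhere, by compactness, it suffices to show that $N(u)>0$. If $N(u)=0$, then $u\in\Omega(a_3)$, so $(e_3+\lambda\alpha,u)$ is active for all $\lambda>0$. For $\alpha\neq e_3$ and small $\lambda$, this contradicts (5.2).

Put
$$L_1(\alpha):=\frac{\alpha_1+\alpha_2/\varepsilon}{\delta}-\alpha_3,\qquad L_2(u):=\frac{w_1(u)+w_2(u)/\varepsilon}{\delta}-1,$$
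and
$$\ell_{\delta,\varepsilon}(\alpha,\alpha u^T):=L_1L_2-\frac{2\eta\alpha_1}{\delta}L_2+\frac{2\eta N(u)}{\delta^2}L_1+\eta^2\alpha_3.$$
The right side is linear in $\alpha$ and affine in $u$. It therefore defines a linear functional of $(\alpha,Y)$.

Take active pairs with $\alpha=(\delta t,\delta\varepsilon s,1)$, and let $\delta\downarrow0$. By (5.2), the values of the functional converge, uniformly for $(t,s)$ in bounded subsets of $\mathbb R^2_+$, to
$$T_{\eta,\varepsilon}:=L\big(L+2\eta(N_\varepsilon-t)\big)+\eta^2,\qquad N_\varepsilon:=\frac{(t,\varepsilon s)H(t,\varepsilon s)^T}{H_{11}}.$$
As $\varepsilon\downarrow0$, we have $N_\varepsilon\to t^2$ and $T_{\eta,\varepsilon}\to T_\eta$ locally uniformly. So Lemma 5.3(b) holds for $\psi(y)=(\alpha,\alpha u^T)$, where $\alpha=(y,1)$ and $u$ is the active point of least norm.

We now verify Lemma 5.3(a). We have $N_\varepsilon\ge c_3t^2$, with $c_3:=\lambda_{\min}(H)/H_{11}$. Hence $N_\varepsilon-t\ge-1/(4c_3)$, and $T_{\eta,\varepsilon}\ge\eta^2$ wherever $L\ge\eta/(2c_3)$. The rest of $\mathbb R^2_+$ is bounded independently of $\varepsilon$. Thus $T_{\eta,\varepsilon}\ge\eta^2/2$ on $\mathbb R^2_+$ for all small $\varepsilon$.

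Fix such an $\varepsilon\le1$. For an active pair with $e^T\alpha=1$, put $z:=(\alpha_1+\alpha_2)/\delta$. Then $L_1\ge z-1$. For $z\ge1$, (5.3) gives
$$\ell_{\delta,\varepsilon}(\alpha,\alpha u^T)\ge2\eta c_2z^2(z-1)-c_4(1+z)^2,$$
with $c_4$ independent of $\delta$. This is nonnegative for $z\ge z_0$, where $z_0$ is also independent of $\delta$.

If $z\le z_0$ and $\delta\le1/(2z_0)$, then $\alpha/\alpha_3=(\delta t,\delta\varepsilon s,1)$ with $t+\varepsilon s\le2z_0$. Uniform convergence to $T_{\eta,\varepsilon}$ shows that the functional is positive at all these pairs once $\delta$ is small. Lemma 5.3 now proves (i).

(ii) All faces $\Omega(c)$ with $c\ne0$ are singletons. So Theorem 3.3(a) or (c) applies when the rank is at most two. Otherwise, choose independent rows $a_1,a_2,a_3$. The positive semidefinite matrix $\nabla^2h_\Omega(a_3)$ has kernel $\mathbb Ra_3$. It is therefore positive definite on the span of $a_1,a_2$, and (i) applies.

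(iii) The function $h_\Omega$ is $C^2$ on an open dense semialgebraic set $D$. Suppose that its Hessian has rank at least two at some $a_3\in D$. Take for $a_1,a_2$ orthogonal eigenvectors with positive eigenvalues. Then (i) gives a multiplier cone that is not a spectrahedral shadow.

Otherwise $\Sigma:=\operatorname{cl}\nabla h_\Omega(D)\subset\Omega$ has dimension at most one. Its support function agrees with $h_\Omega$ on $D$, so $\Omega=\operatorname{conv}\Sigma$. Thus $\Sigma$ contains all extreme points of $\Omega$. This proves the first assertion.

For the converse, $M(\Omega,A)$ is generated by the active pairs in which $u$ is extreme. For such $u$, the active weights form the cone $\Lambda(u):=\{\alpha\ge0\mid A^T\alpha\in\mathcal N(u)\}$, where
$$\mathcal N(u)=\{c\mid(-c^Tu,c)\in\Omega^\circ\}$$
is the normal cone of $\Omega$ at $u$.

Three-dimensional normal cones at distinct points have disjoint interiors in $\mathbb R^3$. The points having such cones form a countable semialgebraic set, hence a finite set. Each contributes a spectrahedral shadow, by (S1).

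At any other extreme point, $\mathcal N(u)$ has dimension at most two and is therefore polyhedral. So $\Lambda(u)$ has finitely many extreme generators with $e^T\alpha=1$. The resulting pairs $(\alpha,u)$ form a bounded semialgebraic set with finite fibres over a set of dimension at most one. We conclude as in Theorem 3.3(c).

(iv) Let
$$\Omega:=\left\{u\in\mathbb R^5\ \middle|\ \begin{pmatrix}1&u_1&u_2\\u_1&u_3&u_4\\u_2&u_4&u_5\end{pmatrix}\succeq0,\ u_3\le1,\ u_5\le u_2\right\},\qquad a_1:=2e_1,\quad a_2:=-e_3.$$
This set is compact, and $0\le u_2\le1$ on it. For an active pair with $\alpha\ne0$, we have $u_1=\alpha_1/\alpha_2$ if $\alpha_1<\alpha_2$, and $u_1=1$ otherwise. In both cases $u_3=u_1^2$. The Schur complement then gives $u_4=u_1u_2$ and $u_5\ge u_2^2$.

Write $T_\eta=P_1+tP_2$, with $P_1:=L^2-2\eta tL+\eta^2$ and $P_2:=2\eta tL$. Substitute $t=u_1/\delta$ and $s=u_2/(\delta\varepsilon)$. Replacing $u_1^2,u_1u_2,u_2^2$ by $u_3,u_4,u_5$ turns $P_1,P_2$ into affine functions $\tilde P_1,\tilde P_2$ of $u$. Define
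$$\ell_{\delta,\varepsilon}(\alpha,\alpha u^T):=\alpha_2\tilde P_1(u)+\alpha_1\tilde P_2(u)/\delta.$$
At an active pair with $\alpha\neq0$, we have $\tilde P_1\ge P_1$ and $\tilde P_2=P_2$. Therefore
$$\ell_{\delta,\varepsilon}(\alpha,\alpha u^T)\ge\alpha_2T_\eta(t,s)+(\alpha_1-\alpha_2u_1)P_2(t,s)/\delta.$$
The last term vanishes unless $u_1=1$. In that case $\alpha_1\ge\alpha_2$ and $t=1/\delta$, so the term is nonnegative for $\delta\le1$. This gives Lemma 5.3(a).

Define $\psi(y)$ by the active pair $\alpha=(y_1,1)$, $u=(y_1,y_2,y_1^2,y_1y_2,y_2^2)$. Then $\ell_{\delta,\varepsilon}(\psi(\delta t,\delta\varepsilon s))=T_\eta(t,s)$, which gives Lemma 5.3(b). ∎

## 6 Conclusion and perspectives

The LMI characterization of robust weak Pareto solutions extends to objectives that share parameters, under the conditions of Theorem 3.3 and without a constraint qualification. The largest coupling rank that is always admissible is one for general compact spectrahedra and two for positively curved ones. Polytopes impose no rank restriction.

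Three questions are left open. Our condition for robust Pareto solutions, like that of Chuong et al. (2022), is only sufficient. The descriptions that rest on (S2) come with no size bound. Finally, for $m\ge4$ we have only a necessary condition on $\Omega$ for all its multiplier cones to be spectrahedral shadows.

## Appendix: An example

Let two objectives share a parameter $u$ in the unit disc, with no constraints on $x\in\mathbb R^2$:
$$f_1=\|x\|^2+(1+x_1-\tfrac12x_2)u_1+x_2u_2,\qquad f_2=\|x\|^2+x_2u_1+(1-x_1-\tfrac12x_2)u_2.$$
At $\bar x=0$ the coefficient matrix is the identity. Up to scaling of $\alpha$, the active pairs with $\alpha\neq0$ are $\alpha=u=(\cos\theta,\sin\theta)$, where $0\le\theta\le\pi/2$. For such a pair,
$$\alpha^Tf(x,u)=1+(\cos\theta+\sin\theta)\|x\|^2+x_1\cos2\theta+x_2(\sin2\theta-\tfrac12).$$
Add the pairs $\theta=0,\pi/4,\pi/2$ with weights $1,2,1$. The linear terms cancel, and after normalization $\Phi-\Phi(0)=\|x\|^2$. The middle pair has positive weights. By Theorem 3.1(iii), $0$ is a robust Pareto solution.

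No worst-case weighted sum finds this solution. The gradient of $\sigma(\cdot,\alpha)$ at $0$ is $(\cos2\theta,\sin2\theta-\frac12)$, which never vanishes.

The conditions of Chuong et al. (2022), applied with a separate copy of $u$ in each objective, do not certify it either. Both individual worst-case values equal $1$ at $0$, and both equal $1-\varepsilon/2+O(\varepsilon^2)$ at $(0,\varepsilon)$.
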